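\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25truemm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\def\MC{\mathcal{C}}
\def\MS{\mathcal{S}}
\def\MV{\mathcal{V}}
\def\MF{\mathcal{F}}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\BL{\hat{\beta}_{BL}}
\def\leL{\leq_{\mathrm{L}}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}

\title{\Large\textbf{A submodel principle for Bayes linear estimators\\ that ignore the error covariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayes linear estimator that treats correlated errors as uncorrelated can recover part of its loss by using a different prior.
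We determine, for each design and covariance matrix, how much loss remains at the least favourable true prior.
First, we construct an explicit working prior for which the determinant ratio of the Bayes risk matrices is exactly a weighted average of the determinant ratios of ordinary to generalized least squares in submodels.
The corresponding average is an upper bound for the largest risk ratio, for every elementary symmetric function of the leading risk ratios, and for all increasing symmetric convex criteria.
Second, we prove that, under each of these criteria, the worst-case loss after optimal retuning equals the loss of ordinary least squares in the worst submodel.
Closed forms follow under Rao's covariance structure.
Finally, we show that the principle fails for the second largest risk ratio taken alone.
\end{abstract}

\section{Introduction}\label{sec:1}
We work in the general linear model
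\begin{align}\label{glm}
y=X\beta+u,\qquad \mathrm{E}[u]=0,\qquad \mathrm{Cov}(u)=\sigma^2\Omega,
\end{align}
with a fixed design $X\in\R^{n\times k}$ of rank $k<n$ and $\Omega\in\MS^+(n)$.
As in Mukasa (2025), we write $\MS^+(m)$ for the positive definite and $\MS^N(m)$ for the positive semidefinite matrices of order $m$, $\leL$ for the L\"owner ordering, and $\MC(\cdot)$ for a column space.

Let the prior of $(\beta,\sigma^2)$ have moments $\mathrm{E}[\sigma^2]=\gamma$ and $\mathrm{E}[\beta\beta^\top]=\gamma K_1$.
The Bayes risk matrix of a linear estimator $Ly$ is then $\gamma$ times
\begin{align}\label{brm}
L\Omega L^\top+(I_k-LX)K_1(I_k-LX)^\top .
\end{align}
Put $\BL(\Phi,K)=KX^\top(\Phi+XKX^\top)^{-1}y$.
The Bayes linear estimator (BLE) $\BL(\Omega,K_1)$ minimizes \eqref{brm} in the L\"owner ordering (Rao, 1976; Mukasa, 2025).
We denote the minimum by $R_*(K_1)$.
The simpler estimator $\BL(I_n,K_2)$ ignores $\Omega$ and uses a working prior $K_2\in\MS^N(k)$.
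We denote its value of \eqref{brm} by $R(K_1,K_2)$.

Mukasa (2025) proved that these two estimators coincide exactly when
\begin{align}\label{eq}
\Omega XK_2=XK_1,
\end{align}
and that the classes obtained by varying $K_1$ and $K_2$ coincide exactly when
\begin{align}\label{class}
\Omega X=cX\quad\text{for some } c>0.
\end{align}
Equality conditions for general ridge estimators are given by Tsukuda and Kurata (2020), Mukasa and Tsukuda (2025), and Mukasa (2026).
Condition \eqref{class} is much stronger than Rao's covariance structure $\MC(\Omega X)=\MC(X)$, under which the ordinary least squares estimator (OLSE) equals the generalized least squares estimator (GLSE); see Rao (1967).
Hence, even when OLSE is fully efficient, there may be priors $K_1$ for which no $K_2$ compensates for ignoring $\Omega$.
We ask how large this irreparable loss can be for a given pair $(\Omega,X)$.

For $K_1\in\MS^+(k)$, let $\theta(K_1,K_2)=(\theta_1,\ldots,\theta_k)$ list the eigenvalues of $R_*(K_1)^{-1}R(K_1,K_2)$, so that $\theta_1\geq\cdots\geq\theta_k\geq1$.
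We call them the \emph{risk ratios}.
A \emph{submodel} is a subspace $\MV\subseteq\MC(X)$ to which the mean of $y$ is restricted.
If the columns of $V$ form a basis of $\MV$, the variance ratios of OLSE to GLSE in this submodel are the eigenvalues of
\begin{align}\label{ols}
(V^\top\Omega^{-1}V)(V^\top V)^{-1}V^\top\Omega V(V^\top V)^{-1}.
\end{align}
We list them in decreasing order as $\theta(\MV)$.
Every such list is extended by ones when needed; in particular, $\theta(\{0\})=(1,\ldots,1)$.
Our answer is the \emph{submodel principle}
\begin{align}\label{main}
\sup_{K_1\in\MS^+(k)}\ \inf_{K_2\in\MS^N(k)}\phi\bigl(\theta(K_1,K_2)\bigr)
=\max_{\MV\subseteq\MC(X)}\phi\bigl(\theta(\MV)\bigr).
\end{align}
It holds for every $(\Omega,X)$ and for a class of criteria $\phi$ that includes the product, the sum, and the maximum of the risk ratios.
Section~\ref{sec:2} specifies this class and puts both sides of \eqref{main} into a common form.

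In Section~\ref{sec:3}, we construct from $K_1$ a working prior $K^\star$ and a probability distribution on $2^k$ submodels.
The loss of $\BL(I_n,K^\star)$ is at most the mean loss of OLSE in these submodels, with equality for the determinant.
The starting point is the observation of Leamer and Chamberlain (1976) that a normal posterior mean is a weighted average of $2^k$ restricted least squares estimates; Mutn\'y et al.\ (2020) give a version for determinantal sampling.
We choose $K^\star$ so that both BLEs have the same submodels and the same weights.
Such a representation does not by itself bound the loss, since the restricted estimators are biased and the determinant is not a convex criterion.
The main step is an identity between sums of squared minors.

In Section~\ref{sec:4.1}, we prove \eqref{main} and evaluate it in special cases.
The efficiency of OLSE has a long literature.
Bloomfield and Watson (1975) and Knott (1975) found the sharp bound for the determinant, and Khatri and Rao (1981) and Bartmann and Bloomfield (1981) obtained extensions.
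Cleveland (1971) studied projections under an incorrect inner product.
Bounds of this kind depend only on eigenvalues and describe the worst design.
For biased estimators and a fixed design, Tsukuda and Kurata (2020) expanded the difference of two mean squared error matrices for small ridge penalties.
Closest to our question, Banert et al.\ (2025) derived the best quadratic penalty for an unweighted least squares fit from a Lyapunov equation, and showed that a gap to the best affine estimator can remain under non-white noise.
Formula \eqref{main} gives the exact worst-case size of such a gap for BLEs.
To our knowledge, neither this formula nor the averaging identity has appeared before.
Section~\ref{sec:4.2} applies the results to two examples based on Mukasa (2025).

Section~\ref{sec:5} shows that \eqref{main} does not hold for all increasing criteria, and Section~\ref{sec:6} lists the remaining questions.

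\section{Preliminaries}\label{sec:2}
This section introduces the criteria and two lemmas on risk ratios.
Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$.

\begin{defn}\label{def:F}
The class $\MF$ consists of the following functions of $\theta_1\geq\cdots\geq\theta_k\geq1$:\\
(i) $\phi_{j,r}(\theta)=e_j(\theta_1,\ldots,\theta_r)$, where $1\leq j\leq r\leq k$;\\
(ii) the continuous, symmetric, convex functions on $[1,\infty)^k$ that are nondecreasing in each argument.
\end{defn}

\begin{rem}
The criterion $\phi_{k,k}$ is $\det R/\det R_*$, and $\phi_{1,1}$ is the least $t$ such that $R\leL tR_*$.
More generally, $\phi_{r,r}$ is the largest ratio $\det(C^\top RC)/\det(C^\top R_*C)$ over all sets $C^\top\beta$ of $r$ linearly independent parametric functions.
\end{rem}

We use two standard facts.
For decreasingly ordered vectors, $x\prec_w z$ means that $\sum_{i\leq r}x_i\leq\sum_{i\leq r}z_i$ for all $r$.
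It implies $\phi(x)\leq\phi(z)$ for every symmetric, convex, nondecreasing $\phi$ (Marshall et al., 2011, Chapter~3).
Also, if $C$ has $k$ columns and $C_J$ consists of those indexed by $J\subseteq[k]=\{1,\ldots,k\}$, then
\begin{align}\label{expand}
\det(I_k+C^\top C)=\sum_{J\subseteq[k]}\det(C_J^\top C_J).
\end{align}
Empty matrices are allowed throughout, and an empty determinant equals one.

For $A,B\in\R^{N\times m}$ with $B^\top A$ nonsingular, let $\theta[A,B]$ be the decreasing list of eigenvalues of
\[
A^\top A\,(B^\top A)^{-1}B^\top B\,(A^\top B)^{-1}.
\]
These are the squared secants of the principal angles between $\MC(A)$ and $\MC(B)$.
By \eqref{ols},
\begin{align}\label{olsangle}
\theta(\MV)=\theta[\Omega^{-1/2}V,\ \Omega^{1/2}V].
\end{align}
For any matrix $E$, let $\mu_1(E)\geq\mu_2(E)\geq\cdots$ be its squared singular values, extended by zeros.

\begin{lem}\label{lem:angle}
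The list $\theta[A,B]$ is unchanged when $(A,B)$ is replaced by $(OAC_1,OBC_2)$, where $O^\top O=I_N$ and $C_1,C_2$ are nonsingular.
Such a replacement, with $O$ square, brings every pair to the form $A=\binom{I_m}{0}$, $B=\binom{I_m}{E}$, and then $\theta_i[A,B]=1+\mu_i(E)$.
\end{lem}
\begin{proof}
The replacement conjugates the defining matrix by $C_1^\top$.
A QR decomposition brings $A$ to the stated form.
The upper block of $B$ is then $A^\top B$, and we take its inverse as $C_2$.
The defining matrix becomes $I_m+E^\top E$.
\end{proof}

The next lemma uses the familiar device of treating the prior as $k$ additional observations (Theil and Goldberger, 1961).

\begin{lem}\label{lem:aug}
Let $K_1=FF^\top$ and $K_2=FDF^\top$, with $F$ nonsingular and $D\in\MS^N(k)$.
Put $Y=XF$, $A=\Omega^{-1/2}Y$, and $B=\Omega^{1/2}YD$. Then
\[
\theta(K_1,K_2)=\theta\left[\binom{A}{I_k},\binom{B}{I_k}\right].
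\]
\end{lem}
\begin{proof}
Since $B^\top A=DY^\top Y$, the matrix of $\BL(I_n,K_2)$ is $L=F(I+B^\top A)^{-1}DY^\top$.
Thus $L\Omega^{1/2}=F(I+B^\top A)^{-1}B^\top$ and $(I-LX)F=F(I+B^\top A)^{-1}$.
The same two formulas hold for $\BL(\Omega,K_1)$ with $A$ in place of $B$.
Substitution in \eqref{brm} gives
\begin{equation}\label{risks}
\begin{aligned}
R(K_1,K_2)&=F(I+B^\top A)^{-1}(I+B^\top B)(I+A^\top B)^{-1}F^\top,\\
R_*(K_1)&=F(I+A^\top A)^{-1}F^\top .
\end{aligned}
\end{equation}
Hence $R_*^{-1}R$ is similar to the defining matrix of the augmented pair.
\end{proof}

\begin{rem}\label{rem:inv}
(i) The risk ratios depend only on $\Omega$, $Y$, and $D$.
Both sides of \eqref{main} therefore depend on $X$ only through $\MC(X)$.\\
(ii) The derivation of \eqref{risks} remains valid for $F\in\R^{k\times q}$ of rank $q$ and $D\in\MS^N(q)$.
A singular $K_1$ can thus be handled by passing to the design $XF$ and the prior $I_q$.
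\end{rem}

\section{The matched prior and averages over submodels}\label{sec:3}
In this section, we fix $K_1\in\MS^+(k)$, construct the working prior, and bound its loss.

\begin{prop}\label{prop:match}
There are a nonsingular matrix $F$ and a diagonal matrix $T\in\MS^+(k)$ such that, with $Y=XF$,
\begin{align}\label{match}
K_1=FF^\top,\qquad Y^\top\Omega^{-1}Y=TY^\top YT.
\end{align}
The matrix $K^\star=FT^2F^\top$ does not depend on the choice of $(F,T)$. It is given by
\begin{align}\label{Kstar}
K^\star=K_1^{1/2}T_0^2K_1^{1/2},\qquad T_0=M^{-1/2}(M^{1/2}QM^{1/2})^{1/2}M^{-1/2},
\end{align}
where $M=K_1^{1/2}X^\top XK_1^{1/2}$ and $Q=K_1^{1/2}X^\top\Omega^{-1}XK_1^{1/2}$.
\end{prop}
\begin{proof}
The first equation in \eqref{match} says that $F=K_1^{1/2}O$ with $O$ orthogonal.
The second then says that $T_0=OTO^\top$ satisfies $T_0MT_0=Q$, or equivalently $(M^{1/2}T_0M^{1/2})^2=M^{1/2}QM^{1/2}$.
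The only positive definite solution is the one in \eqref{Kstar}, and its spectral decomposition supplies $O$ and $T$.
\end{proof}

We call $K^\star$ the \emph{matched prior}.
For $J\subseteq[k]$, define
\begin{align}\label{weights}
\MV_J=\MC(Y_J),\qquad p_J=\frac{\det(Y_J^\top\Omega^{-1}Y_J)}{\det(I_k+Y^\top\Omega^{-1}Y)} .
\end{align}
The weights $p_J$ are positive and sum to one by \eqref{expand}.

\begin{rem}
(i) The matrix $T_0$ is the geometric mean of $M^{-1}$ and $Q$ (Bhatia, 2007, Chapter~4).
Fuchs and Caves (1995) used the eigenbasis of such a mean to compare two quantum states.\\
(ii) For $C$ of full column rank, the identity of Leamer and Chamberlain (1976) can be written as
\[
C(I_k+C^\top C)^{-1}C^\top=\sum_{J\subseteq[k]}\frac{\det(C_J^\top C_J)}{\det(I_k+C^\top C)}\,C_J(C_J^\top C_J)^{-1}C_J^\top .
\]
By \eqref{match}, the choices $C=\Omega^{-1/2}Y$ and $C=YT$ give the same weights.
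Hence $X\BL(\Omega,K_1)$ and $X\BL(I_n,K^\star)$ are the $p_J$-averages of the GLSE and OLSE fits in the submodels $\MV_J$.
This motivates the construction but is not needed below.\\
(iii) If some $K_2$ satisfies \eqref{eq}, then $K_2=K^\star$.
To see this, write $K_1=FF^\top$ and $K_2=FDF^\top$ with $D$ diagonal.
Then $\Omega YD=Y$, so $D$ is nonsingular and $Y^\top\Omega^{-1}Y=Y^\top YD$.
By symmetry $D$ commutes with $Y^\top Y$, and \eqref{match} holds with $T=D^{1/2}$.
\end{rem}

Two lemmas prepare the proof of Theorem~\ref{thm:avg}.
In both, $1\leq j\leq r$ are fixed, and we write
\[
\varphi(E)=e_j\bigl(1+\mu_1(E),\ldots,1+\mu_r(E)\bigr).
\]

\begin{lem}\label{lem:key}
Let $G\in\R^{n_1\times n_2}$, $h\in\R^{n_1}$, $g\in\R^{n_2}$, and $c^2+s^2=1$. Put
\begin{align}\label{EEE}
E_0=\begin{pmatrix}g^\top\\ G\end{pmatrix},\qquad
E_1=\begin{pmatrix}G-hg^\top& h\end{pmatrix},\qquad
E=\begin{pmatrix}c\,g^\top&0\\ G-s^2hg^\top& s\,h\end{pmatrix}.
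\end{align}
Then $\varphi(E)\leq c^2\varphi(E_0)+s^2\varphi(E_1)$.
\end{lem}
\begin{proof}
Let $\psi_l(\cdot)$ be the sum of the squares of all minors of order $l$, with $\psi_0=1$.
By the Cauchy--Binet formula, $\psi_l=e_l(\mu_1,\mu_2,\ldots)$.

First, we compare the minors of the three matrices.
For a choice $\alpha$ of $l$ rows and $l$ columns of $G$, let $d_0(\alpha)$ and $d_1(\alpha)$ be the corresponding minors of $G$ and $G-hg^\top$.
With $G_\alpha,g_\alpha,h_\alpha$ denoting the selected parts,
\[
\det(G_\alpha-t\,h_\alpha g_\alpha^\top)=d_0(\alpha)-t\,g_\alpha^\top\operatorname{adj}(G_\alpha)h_\alpha=(1-t)d_0(\alpha)+t\,d_1(\alpha).
\]
The minors of $E$ are of four types.
\begin{enumerate}
\item[(a)] A minor using neither the first row nor the last column equals $c^2d_0+s^2d_1$. Its square is $c^2d_0^2+s^2d_1^2-c^2s^2(d_0-d_1)^2$.
\item[(b)] A minor using the first row but not the last column is, by row operations, $c$ times the corresponding minor of $E_0$.
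\item[(c)] A minor using the last column but not the first row is, by column operations, $s$ times the corresponding minor of $E_1$.
\item[(d)] A minor of order $l$ using both corresponds to a choice $\alpha$ of order $l-1$, and equals
\[
cs\det\begin{pmatrix}g_\alpha^\top&0\\ G_\alpha&h_\alpha\end{pmatrix}=\pm cs\,\{d_0(\alpha)-d_1(\alpha)\}.
\]
\end{enumerate}
The minors of $E_0$ are the $d_0(\alpha)$ and those in (b), while the minors of $E_1$ are the $d_1(\alpha)$ and those in (c).
Let $v_l=c^2s^2\sum_\alpha\{d_0(\alpha)-d_1(\alpha)\}^2$, summed over all choices of order $l$, so that $v_0=0$.
Then
\begin{align}\label{tele}
\psi_l(E)=c^2\psi_l(E_0)+s^2\psi_l(E_1)+v_{l-1}-v_l\qquad(l\geq1).
\end{align}

Next, put $w_l=\binom{r-l}{r-j}$ for $0\leq l\leq j$ and $w_{j+1}=0$, and define $\Psi=\sum_{l=0}^jw_l\psi_l$.
Since
\[
e_j(1+x_1,\ldots,1+x_r)=\sum_{l=0}^jw_l\,e_l(x_1,\ldots,x_r),
\]
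we have $\varphi\leq\Psi$, with equality for matrices of rank at most $r$.
The $w_l$ are nonincreasing, so \eqref{tele} yields
\begin{align}\label{Psi}
\Psi(E)-c^2\Psi(E_0)-s^2\Psi(E_1)=-\sum_{l=1}^j(w_l-w_{l+1})v_l\leq0 .
\end{align}

It remains to reduce the ranks.
Let the columns of $U$ and $W$ be the leading $\min\{r,\operatorname{rank}E\}$ left and right singular vectors of $E$.
Let $P_1$ be the orthogonal projector onto the column space of $U$ with its first row removed, and $P_2$ that onto the column space of $W$ with its last row removed.
Both have rank at most $r$.
The projectors $\bar P_1=\diag(1,P_1)$ and $\bar P_2=\diag(P_2,1)$ satisfy $\bar P_1U=U$ and $\bar P_2W=W$.
If $(G,h,g)$ is replaced by $(P_1GP_2,P_1h,P_2g)$, the matrices in \eqref{EEE} become
\[
\bar E_0=\bar P_1E_0P_2,\qquad \bar E_1=P_1E_1\bar P_2,\qquad \bar E=\bar P_1E\bar P_2 .
\]
The first two have rank at most $r$.
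Multiplication by a contraction does not increase any singular value, so $U^\top\bar EW=U^\top EW$ gives $\mu_i(E)\leq\mu_i(\bar E)$ for $i\leq r$.
Applying \eqref{Psi} to the new triple, we obtain
\[
\varphi(E)\leq\Psi(\bar E)\leq c^2\Psi(\bar E_0)+s^2\Psi(\bar E_1)
=c^2\varphi(\bar E_0)+s^2\varphi(\bar E_1)\leq c^2\varphi(E_0)+s^2\varphi(E_1).\qedhere
\]
\end{proof}

The second lemma removes one of the additional observations in Lemma~\ref{lem:aug}.
It compares a finite prior variance for one coefficient with the two extremes in which that coefficient is zero or unrestricted.

\begin{lem}\label{lem:step}
Let $A,B\in\R^{N\times m}$.
Obtain $A_0,B_0$ by deleting their last columns, and $\tilde A,\tilde B$ by appending the row $(0,\ldots,0,1)$ to $A,B$.
Suppose that
\[
\det(B^\top A)=\det(A^\top A)>0,\qquad \det(B_0^\top A_0)=\det(A_0^\top A_0).
\]
Then, for $\phi=\phi_{j,r}$,
\[
\det(\tilde A^\top\tilde A)\,\phi(\theta[\tilde A,\tilde B])\leq
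\det(A_0^\top A_0)\,\phi(\theta[A_0,B_0])+\det(A^\top A)\,\phi(\theta[A,B]).
\]
\end{lem}
\begin{proof}
Appending the row adds one to the last diagonal entry of $A^\top A$ and of $B^\top A$.
Thus $\tilde A^\top\tilde A$ and $\tilde B^\top\tilde A$ both have determinant $\det(A_0^\top A_0)+\det(A^\top A)$.
Define $\tau>0$ by
\begin{align}\label{tau}
\tau^2=\frac{\det(A^\top A)}{\det(A_0^\top A_0)}=\frac{\det(B^\top A)}{\det(B_0^\top A_0)},
\end{align}
and put $c=(1+\tau^2)^{-1/2}$ and $s=\tau c$. The assertion becomes
\begin{align}\label{step}
\phi(\theta[\tilde A,\tilde B])\leq c^2\phi(\theta[A_0,B_0])+s^2\phi(\theta[A,B]).
\end{align}

We may premultiply $A$ and $B$ by a common orthogonal matrix, and postmultiply either of them by a nonsingular matrix with last row $(0,\ldots,0,1)$.
These operations preserve both quotients in \eqref{tau} and, by Lemma~\ref{lem:angle}, the three lists in \eqref{step}.
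Using them first on $A$ and then on $B$, and recalling that $A_0^\top B_0$ is nonsingular, we may assume that
\[
A=\begin{pmatrix}I_{m-1}&0\\0&\tau\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}I_{m-1}&0\\ g^\top&\tau'\\ G&\tau h\end{pmatrix}.
\]
The second quotient in \eqref{tau} is now $\tau\tau'$, so $\tau'=\tau$.

In the normal form of Lemma~\ref{lem:angle}, the pair $(A_0,B_0)$ has the lower block $E_0$ of \eqref{EEE}.
For $(A,B)$, divide the last columns by $\tau$ and eliminate $g^\top$ by column operations; the lower block is $E_1$.
For $(\tilde A,\tilde B)$, replace the $m$th row $x$ and the appended row $z$ by $sx+cz$ and $cx-sz$, which is an orthogonal transformation.
After reordering the rows and multiplying the last columns by $c$, the pair becomes
\[
\begin{pmatrix}I_{m-1}&0\\0&1\\0&0\\0&0\end{pmatrix},\qquad
\begin{pmatrix}I_{m-1}&0\\ s\,g^\top&1\\ c\,g^\top&0\\ G&s\,h\end{pmatrix}.
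\]
Eliminating $s\,g^\top$ by column operations gives the lower block $E$.
Thus \eqref{step} is the inequality of Lemma~\ref{lem:key}.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:avg}
Let $K^\star$ be the matched prior of $K_1\in\MS^+(k)$, and let $\MV_J$ and $p_J$ be as in \eqref{weights}.
For every $\phi\in\MF$,
\begin{align}\label{avg}
\phi\bigl(\theta(K_1,K^\star)\bigr)\leq\sum_{J\subseteq[k]}p_J\,\phi\bigl(\theta(\MV_J)\bigr).
\end{align}
For the determinant, equality holds:
\begin{align}\label{avgdet}
\frac{\det R(K_1,K^\star)}{\det R_*(K_1)}=\sum_{J\subseteq[k]}p_J\,
\frac{\det(Y_J^\top\Omega Y_J)\det(Y_J^\top\Omega^{-1}Y_J)}{\det(Y_J^\top Y_J)^2}.
\end{align}
\end{thm}
\begin{proof}
Put $A=\Omega^{-1/2}Y$ and $B=\Omega^{1/2}YT^2$. By \eqref{match},
\[
B^\top A=T^2Y^\top Y=T(A^\top A)T^{-1}.
\]
For $H\subseteq[k]$, let $\Pi_H$ be the diagonal matrix with ones at the positions in $H$ and zeros elsewhere.
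For disjoint $J,H\subseteq[k]$, let $A_{J,H}$ and $B_{J,H}$ consist of the columns indexed by $J\cup H$ of $\binom{A}{\Pi_H}$ and $\binom{B}{\Pi_H}$.
Then $A_{J,H}^\top A_{J,H}$ and $B_{J,H}^\top A_{J,H}$ are corresponding principal submatrices of $A^\top A+\Pi_H$ and $T(A^\top A+\Pi_H)T^{-1}$.
Since $T$ is diagonal,
\begin{align}\label{minors}
\det(B_{J,H}^\top A_{J,H})=\det(A_{J,H}^\top A_{J,H})>0 .
\end{align}

First, let $\phi=\phi_{j,r}$ and define
\[
f(J,H)=\det(A_{J,H}^\top A_{J,H})\,\phi(\theta[A_{J,H},B_{J,H}]).
\]
Take $i\in H$, put $H'=H\setminus\{i\}$, and consider the pair indexed by $(J\cup\{i\},H')$.
Deleting column $i$ gives the pair indexed by $(J,H')$.
Appending the unit row belonging to column $i$ gives the pair indexed by $(J,H)$, apart from a zero row and the order of the rows.
By \eqref{minors}, Lemma~\ref{lem:step} applies with column $i$ placed last, and
\[
f(J,H)\leq f(J,H')+f(J\cup\{i\},H').
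\]
Removing the elements of $H=[k]$ one at a time, we get
\begin{align}\label{iter}
f(\emptyset,[k])\leq\sum_{J\subseteq[k]}f(J,\emptyset).
\end{align}
By Lemma~\ref{lem:aug}, the left-hand side is $\det(I_k+A^\top A)\,\phi(\theta(K_1,K^\star))$.
The matrix $B_J$ differs from $\Omega^{1/2}Y_J$ only by a scaling of columns, so \eqref{olsangle} gives $f(J,\emptyset)=\det(A_J^\top A_J)\,\phi(\theta(\MV_J))$.
This proves \eqref{avg} for $\phi_{j,r}$.

For $\phi=\phi_{k,k}$, \eqref{minors} shows that $f(J,H)=\det(B_{J,H}^\top B_{J,H})$.
Hence \eqref{iter} is an equality by \eqref{expand}, and \eqref{avgdet} follows.

Finally, let $\phi$ be of type (ii) and put $\bar\theta=\sum_Jp_J\theta(\MV_J)$, which is decreasingly ordered.
The inequalities for $\phi_{1,1},\ldots,\phi_{1,k}$ say that $\theta(K_1,K^\star)\prec_w\bar\theta$.
Therefore $\phi(\theta(K_1,K^\star))\leq\phi(\bar\theta)$, and Jensen's inequality gives \eqref{avg}.
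\end{proof}

\section{Worst-case loss of retuned Bayes linear estimators}\label{sec:4}
\subsection{Theoretical results}\label{sec:4.1}
We now show that no working prior improves on $K^\star$ in the worst case.
The least favourable priors are diffuse on a submodel and nearly degenerate in the remaining directions.

\begin{lem}\label{lem:lower}
Suppose that $X^\top X=I_k$, and let $U\in\R^{k\times m}$ have orthonormal columns.
Put $V=XU$ and $K_\ve=\ve^{-1}UU^\top+\ve(I_k-UU^\top)$.
Then, as $\ve\downarrow0$,
\begin{align}\label{lim}
R_*(K_\ve)\to U(V^\top\Omega^{-1}V)^{-1}U^\top,
\end{align}
and there are numbers $\delta_\ve\to0$ such that
\begin{align}\label{unif}
V^\top\Omega V-\delta_\ve I_m\leL U^\top R(K_\ve,K_2)U\qquad\text{for all }K_2\in\MS^N(k).
\end{align}
\end{lem}
\begin{proof}
By \eqref{risks}, $R_*(K_\ve)^{-1}=X^\top\Omega^{-1}X+\ve UU^\top+\ve^{-1}(I_k-UU^\top)$.
Block inversion with respect to $\MC(U)\oplus\MC(U)^\perp$ gives \eqref{lim}.

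We have $\BL(I_n,K_2)=SX^\top y$, where $S=K_2(I_k+K_2)^{-1}$ is symmetric and $0\leL S\leL I_k$.
Let $\Gamma=X^\top\Omega X$, let $v\in\MC(U)$ be a unit vector, and put $d=\|v-Sv\|$.
Then $d^2=v^\top(I_k-S)^2v\leq v^\top(I_k-S)v$.
Since $\ve^{-1}vv^\top\leL K_\ve$, \eqref{brm} gives
\[
v^\top R(K_\ve,K_2)v\geq(Sv)^\top\Gamma(Sv)+\ve^{-1}d^4\geq v^\top\Gamma v-2\|\Gamma\|d+\ve^{-1}d^4,
\]
where $\|\Gamma\|$ is the spectral norm.
Thus \eqref{unif} holds with $\delta_\ve=\max_{t\geq0}(2\|\Gamma\|t-\ve^{-1}t^4)=O(\ve^{1/3})$.
\end{proof}

The next lemma limits the dimension of the submodels that have to be examined.

\begin{lem}\label{lem:dim}
Every subspace $\MV\subseteq\R^n$ of dimension greater than $r$ contains a subspace $\MV'$ of dimension $r$ such that $\theta_i(\MV')\geq\theta_i(\MV)$ for $i\leq r$.
\end{lem}
\begin{proof}
Take an orthonormal basis $V$ of $\MV$, and put $\Sigma_1=V^\top\Omega V$ and $\Sigma_2=V^\top\Omega^{-1}V$.
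The matrix $\Sigma_1\Sigma_2$ is diagonalizable with eigenvalues $\theta_i(\MV)$.
Let $U$ be an orthonormal basis of the span of its $r$ leading eigenvectors.
Then $\Sigma_1\Sigma_2U=U\Theta$, where $\Theta$ has eigenvalues $\theta_1(\MV),\ldots,\theta_r(\MV)$.
Premultiplication by $U^\top\Sigma_1^{-1}$ shows that $\Theta=(U^\top\Sigma_1^{-1}U)^{-1}U^\top\Sigma_2U$.
Since $(U^\top\Sigma_1^{-1}U)^{-1}\leL U^\top\Sigma_1U$, the ordered eigenvalues of $\Theta$ are at most those of $(U^\top\Sigma_1U)(U^\top\Sigma_2U)$.
Hence $\MV'=\MC(VU)$ has the required property.
\end{proof}

The second main result is the principle announced in Section~\ref{sec:1}.

\begin{thm}\label{thm:main}
For every $(\Omega,X)$ in \eqref{glm} and every $\phi\in\MF$,
\[
\sup_{K_1\in\MS^+(k)}\inf_{K_2\in\MS^N(k)}\phi\bigl(\theta(K_1,K_2)\bigr)
=\sup_{K_1\in\MS^+(k)}\phi\bigl(\theta(K_1,K^\star)\bigr)
=\max_{\MV\subseteq\MC(X)}\phi\bigl(\theta(\MV)\bigr),
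\]
where $K^\star$ is the matched prior of $K_1$.
For $\phi=\phi_{j,r}$, the maximum is attained by a submodel of dimension at most $r$.
\end{thm}
\begin{proof}
The maximum exists because the subspaces of each dimension form a compact set on which $\theta(\MV)$ is continuous.
The first quantity is at most the second, and the second is at most the third by Theorem~\ref{thm:avg}.

For the converse, we may assume $X^\top X=I_k$ by Remark~\ref{rem:inv}-(i).
Fix a submodel $\MV$ of dimension $m$.
The case $m=0$ is trivial because all risk ratios are at least one.
Otherwise, write $\MV=\MC(V)$ with $V=XU$ as in Lemma~\ref{lem:lower}.
Let $i\leq m$.
By the Courant--Fischer theorem, restricted to subspaces of $\MC(U)$, and by \eqref{unif}, the ratio $\theta_i(K_\ve,K_2)$ is at least the $i$th largest eigenvalue of
\[
\{U^\top R_*(K_\ve)U\}^{-1}(V^\top\Omega V-\delta_\ve I_m).
\]
This eigenvalue does not involve $K_2$, and it tends to $\theta_i(\MV)$ by \eqref{lim}.
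For $i>m$, we have $\theta_i(K_\ve,K_2)\geq1=\theta_i(\MV)$.
Since $\phi$ is continuous and nondecreasing,
\[
\liminf_{\ve\downarrow0}\ \inf_{K_2\in\MS^N(k)}\phi\bigl(\theta(K_\ve,K_2)\bigr)\geq\phi\bigl(\theta(\MV)\bigr).
\]
This proves the equalities, and the last assertion follows from Lemma~\ref{lem:dim}.
\end{proof}

\begin{rem}
(i) The single rule $K_1\mapsto K^\star$ is worst-case optimal for all criteria in $\MF$ at once.
It is not claimed to be optimal at each individual $K_1$.
It uses $\Omega$ only through the $k\times k$ matrix $X^\top\Omega^{-1}X$.\\
(ii) Taking $\MV=\MC(X)$ gives the classical loss of OLSE.
Theorem~\ref{thm:main} attributes any further loss of BLEs to proper submodels.
\end{rem}

The case $r=1$ also controls the Bayes risk efficiency $\tr R_*(K_1)/\tr R(K_1,K_2)$ of Mukasa (2025).

\begin{cor}\label{cor:loewner}
Let
\[
\kappa=\max\{(x^\top\Omega x)(x^\top\Omega^{-1}x): x\in\MC(X),\ \|x\|=1\}.
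\]
For every $K_1\in\MS^N(k)$ there is a $K_2\in\MS^N(k)$ with $R(K_1,K_2)\leL\kappa R_*(K_1)$, and no smaller constant has this property.
Moreover,
\[
\inf_{K_1\neq0}\ \sup_{K_2}\ \frac{\tr R_*(K_1)}{\tr R(K_1,K_2)}\geq\frac1\kappa,
\]
with equality when $X^\top X=I_k$.
\end{cor}
\begin{proof}
For nonsingular $K_1$, the first assertion and its sharpness are Theorem~\ref{thm:main} with $\phi_{1,1}$.
For singular $K_1\neq0$, use Remark~\ref{rem:inv}-(ii) and $\MC(XF)\subseteq\MC(X)$.
For $K_1=0$, take $K_2=0$.
Taking traces gives the inequality.
If $X^\top X=I_k$, apply Lemma~\ref{lem:lower} with $V=x$ attaining $\kappa$.
Then $\tr R_*(K_\ve)\to(x^\top\Omega^{-1}x)^{-1}$, while $\tr R(K_\ve,K_2)\geq x^\top\Omega x-\delta_\ve$ for all $K_2$.
\end{proof}

\begin{rem}
By the Cauchy--Schwarz inequality, $\kappa=1$ exactly when every nonzero vector of $\MC(X)$ is an eigenvector of $\Omega$, that is, when \eqref{class} holds.
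This explains why \eqref{class} is stronger than Rao's structure: it requires OLSE to equal GLSE in every submodel.
\end{rem}

For $\omega=(\omega_1\geq\cdots\geq\omega_d>0)$, put
\[
\kappa_i(\omega)=\frac{(\omega_i+\omega_{d+1-i})^2}{4\omega_i\omega_{d+1-i}}\quad(i\leq d/2),\qquad \kappa_i(\omega)=1\quad(i>d/2).
\]
The theorem of Bloomfield and Watson (1975) and Knott (1975) states that, if $\Sigma\in\MS^+(d)$ has eigenvalues $\omega$ and $U^\top U=I_m$, then
\begin{align}\label{BWK}
\det(U^\top\Sigma U)\det(U^\top\Sigma^{-1}U)\leq\prod_{i=1}^{\min\{m,d-m\}}\kappa_i(\omega).
\end{align}
It is usually given for $m\leq d/2$.
The other case follows because the left-hand side is the same for $\MC(U)$ and $\MC(U)^\perp$.

\begin{cor}\label{cor:rao}
Let $\phi\in\MF$.\\
(i) Suppose that $\MC(\Omega X)=\MC(X)$, and let $\omega$ list the eigenvalues of $(X^\top X)^{-1}X^\top\Omega X$.
Then the value of \eqref{main} is $\phi(\kappa_1(\omega),\ldots,\kappa_k(\omega))$.\\
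(ii) Let $\lambda$ list the eigenvalues of an arbitrary $\Omega\in\MS^+(n)$.
The largest value of \eqref{main} over all designs of rank $k$ is $\phi(\kappa_1(\lambda),\ldots,\kappa_k(\lambda))$.
\end{cor}
\begin{proof}
Let $\mathcal{W}$ be an $\Omega$-invariant subspace with an orthonormal eigenbasis $z_1,\ldots,z_d$ and eigenvalues $\omega$.
For $\MV\subseteq\mathcal{W}$, Lemma~\ref{lem:dim} and \eqref{BWK} give $\prod_{i\leq r}\theta_i(\MV)\leq\prod_{i\leq r}\kappa_i(\omega)$ for every $r$.
This is weak majorization of the logarithms.
Each $\phi\in\MF$ is a symmetric, convex, nondecreasing function of the logarithms of its $r$ or $k$ arguments.
Hence $\phi(\theta(\MV))\leq\phi(\kappa_1(\omega),\ldots,\kappa_k(\omega))$.
Equality holds when $\MV$ is spanned by $z_i+z_{d+1-i}$ for $i\leq\min\{k,d/2\}$, because \eqref{ols} is then diagonal with entries $\kappa_i(\omega)$.
For (i), take $\mathcal{W}=\MC(X)$.
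For (ii), take $\mathcal{W}=\R^n$ and a design whose column space contains this $\MV$.
\end{proof}

\begin{rem}
The upper bounds in Corollary~\ref{cor:rao} involve only eigenvalues, and can also be reached by applying \eqref{BWK} to an augmented model.
For a general fixed design, the value in Theorem~\ref{thm:main} can be smaller than the bound in (ii) by an arbitrarily large factor, as Example~\ref{ex1} shows.
\end{rem}

\subsection{Applications}\label{sec:4.2}
We evaluate the worst-case loss in two settings that Mukasa (2025) used to illustrate \eqref{eq}.

\begin{exam}[\textbf{A design without Rao's structure}]\label{ex1}
Let
\[
X=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad
\Omega=\begin{pmatrix}2&1&4\\1&2&-4\\4&-4&4a\end{pmatrix},\qquad a>8,
\]
and put $w=a/(a-8)$.
In the basis $(1,1)^\top/\sqrt2$, $(1,-1)^\top/\sqrt2$, we have $X^\top\Omega X=\diag(3,1)$ and $X^\top\Omega^{-1}X=\diag(1/3,w)$.
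Thus $\theta(\MC(X))=(w,1)$.
A one-dimensional submodel has
\[
\theta_1=(3-2t)\{(1-t)/3+wt\},
\]
where $t\in[0,1]$ is the squared second coordinate of its unit vector.
The maximum is attained at $t=(9w-5)/(12w-4)<1$, and it exceeds the value $w$ at $t=1$.
By Theorem~\ref{thm:main},
\[
\sup_{K_1}\inf_{K_2}\frac{\det R(K_1,K_2)}{\det R_*(K_1)}=\frac{4(a+1)^2}{3(a-8)(a+4)}.
\]
As $a\to\infty$, this tends to $4/3$.
In the same limit, the loss $w$ of OLSE tends to one, and the bound in Corollary~\ref{cor:rao}-(ii) tends to infinity.
\end{exam}

\begin{exam}[\textbf{Spatial error model with an intercept}]
Place $20$ sites on a circle, let $W$ average the two neighbours of each site, and let $\Omega=(I_{20}-\rho W)^{-2}$ with $0\leq\rho<1$.
The regressors $\cos\{\pi(i-1)/2\}$ and $\sin\{\pi(i-1)/2\}$ are annihilated by $W$.
For this design $\Omega X=X$, and nothing is lost.

Now add an intercept, which is an eigenvector of $\Omega$ with eigenvalue $(1-\rho)^{-2}$.
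Rao's structure still holds, so OLSE remains fully efficient.
However, Corollary~\ref{cor:rao}-(i) with $\omega=((1-\rho)^{-2},1,1)$ shows that the worst-case determinant ratio after optimal retuning is
\[
\frac14\left(1-\rho+\frac1{1-\rho}\right)^2 .
\]
For $\rho=0.2$, $0.5$, and $0.8$, this is about $1.05$, $1.56$, and $6.76$.
\end{exam}

\section{A criterion for which the submodel principle fails}\label{sec:5}
The lower bound in Theorem~\ref{thm:main} uses only continuity and monotonicity of $\phi$.
This section shows that these properties do not suffice for the upper bound.

\begin{prop}\label{prop:fail}
For $n=4$ and $k=3$, there are $\Omega$, $X$, and $K_1\in\MS^+(3)$ such that
\[
\max_{\MV\subseteq\MC(X)}\theta_2(\MV)=1<\inf_{K_2\in\MS^N(3)}\theta_2(K_1,K_2).
\]
\end{prop}
\begin{proof}
The matrix
\[
S_*=\begin{pmatrix}1/4&1&1\\0&1/2&1\\0&0&3/4\end{pmatrix}
\]
has distinct eigenvalues, so $S_*=C\Lambda C^{-1}$ with $C$ real and $\Lambda=\diag(1/4,1/2,3/4)$.
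Put $K_1=C\Lambda C^\top$, $\Gamma=C(I_3-\Lambda)C^\top$, $\Omega=\diag(\Gamma,1)$, and $X=\binom{I_3}{0}$.
For a submodel of dimension $m$, both matrices in \eqref{olsangle} have a zero last row.
After deleting it, the block $E$ of Lemma~\ref{lem:angle} has size $(3-m)\times m$ and hence rank at most one.
Thus $\theta_2(\MV)=1$.

We have $\BL(\Omega,K_1)=S_*X^\top y$ and $\BL(I_4,K_2)=SX^\top y$, where $S$ is symmetric and $0\leL S\leL I_3$.
Completing the square in \eqref{brm} gives
\[
R-R_*=(S-S_*)(\Gamma+K_1)(S-S_*)^\top .
\]
Hence $\theta_2$ is a continuous function of $S$ on the compact set $0\leL S\leL I_3$, and it equals one only if $S-S_*=ab^\top$ for some vectors $a,b$.
It suffices to exclude this case.

If it occurred, then $ab^\top-ba^\top=S_*^\top-S_*\neq0$, so $a$ and $b$ would be linearly independent.
The vector $x=(1,-1,1)^\top$ satisfies $S_*x=S_*^\top x=(1/4,1/2,3/4)^\top$.
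Therefore $(b^\top x)a=(a^\top x)b$, which forces $b^\top x=0$ and $Sx=S_*x$.
But then $x^\top S^2x=7/8>1/2=x^\top Sx$, contradicting $S^2\leL S$.
\end{proof}

\section{Concluding remarks}\label{sec:6}
After its prior has been retuned, a BLE that ignores the error covariance loses in the worst case exactly as much as OLSE loses in the worst submodel.
One explicit working prior attains this value for all criteria in $\MF$, and its determinant loss at each true prior is an average over submodels.

Several questions are left open.
We have not characterized all criteria for which \eqref{main} holds, and the trace efficiency in Corollary~\ref{cor:loewner} is determined exactly only for orthonormal designs.
It would also be useful to know the additional loss when $X^\top\Omega^{-1}X$ in \eqref{Kstar} is estimated from the data.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
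\item Banert, S., Brauer, C., Lorenz, D., Tondji, L. (2025). Why the noise model matters: A performance gap in learned regularization. arXiv:2510.12521.
\item Bartmann, F.~C., Bloomfield, P. (1981). Inefficiency and correlation. \textit{Biometrika} \textbf{68}, 67--71.
\item Bhatia, R. (2007). \textit{Positive Definite Matrices}. Princeton University Press, Princeton.
\item Bloomfield, P., Watson, G.~S. (1975). The inefficiency of least squares. \textit{Biometrika} \textbf{62}, 121--128.
\item Cleveland, W.~S. (1971). Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. \textit{Ann. Math. Statist.} \textbf{42}, 616--624.
\item Fuchs, C.~A., Caves, C.~M. (1995). Mathematical techniques for quantum communication theory. \textit{Open Syst. Inf. Dyn.} \textbf{3}, 345--356.
\item Khatri, C.~G., Rao, C.~R. (1981). Some extensions of the Kantorovich inequality and statistical applications. \textit{J. Multivariate Anal.} \textbf{11}, 498--505.
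\item Knott, M. (1975). On the minimum efficiency of least squares. \textit{Biometrika} \textbf{62}, 129--132.
\item Leamer, E.~E., Chamberlain, G. (1976). A Bayesian interpretation of pretesting. \textit{J. Royal Statist. Soc. Ser. B} \textbf{38}, 85--94.
\item Marshall, A.~W., Olkin, I., Arnold, B.~C. (2011). \textit{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, New York.
\item Mukasa, H. (2025). Bayes linear estimator in the general linear model. arXiv:2506.21192.
\item Mukasa, H. (2026). Parameter-free conditions for equality of general ridge estimators under spatial error models. arXiv:2601.18770.
\item Mukasa, H., Tsukuda, K. (2025). Equality between two general ridge estimators and equivalence of their residual sums of squares. \textit{Statist. Papers} \textbf{66}, 27.
\item Mutn\'y, M., Derezi\'nski, M., Krause, A. (2020). Convergence analysis of block coordinate algorithms with determinantal sampling. \textit{Proc. AISTATS 2020}. arXiv:1910.11561.
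\item Rao, C.~R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. \textit{Proc. Fifth Berkeley Sympos. Math. Statist. and Probability}, Vol.~I, 355--372.
\item Rao, C.~R. (1976). Estimation of parameters in a linear model. \textit{Ann. Statist.} \textbf{4}, 1023--1037.
\item Theil, H., Goldberger, A.~S. (1961). On pure and mixed statistical estimation in economics. \textit{Internat. Econom. Rev.} \textbf{2}, 65--78.
\item Tsukuda, K., Kurata, H. (2020). Covariance structure associated with an equality between two general ridge estimators. \textit{Statist. Papers} \textbf{61}, 1069--1084.
\end{list}
\end{document}
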